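# Optimal Acceleration of Split Variational Inclusion Problems with Sectorial Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much a split variational inclusion problem in real Hilbert spaces can be accelerated. The answer depends on an angle θ that measures how far the two maximal monotone operators are from subdifferentials. For 0 < θ ≤ π/2 and a fixed resolvent parameter, the least residual that a deterministic method can guarantee after N evaluations has exact order $N^{-(1-\theta/\pi)}$. For k-cyclically monotone operators the order is $N^{-(1-1/k)}$. For general maximal monotone operators it is $N^{-1/2}$, so no acceleration is possible, even when the second inclusion is one linear equation. For 0 < θ < π/2, an algorithm with momentum of fractional order attains the optimal rate and converges strongly to the viscosity solution. It covers nonlinear and multivalued operators. It requires θ and a bound on the norm of the linear operator, and it stores past iterates. For a single inclusion we obtain the exact order $N^{-2(1-\theta/\pi)}$. The main tool is an inequality, proved by harmonic extension, that replaces the missing objective function.

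**MSC:** 47H05; 47J25; 65K15; 90C60

**Keywords:** Split variational inclusion problem, Sectorial operators, Cyclic monotonicity, Fractional momentum, Oracle complexity, Viscosity iteration

## 1. INTRODUCTION

Let $F_1,F_2$ be maximal monotone operators on real Hilbert spaces $\mathcal H_1,\mathcal H_2$, and let $B:\mathcal H_1\to\mathcal H_2$ be bounded and linear. We study the split variational inclusion problem (SVIP) [5, 17]:

$$\text{find } t\in\mathcal H_1 \text{ with } 0\in F_1(t),\quad 0\in F_2(Bt). \tag{1.1}$$

Its solution set Ω is assumed nonempty. Fix ζ > 0, write $J_\zeta^F=(I+\zeta F)^{-1}$, and measure accuracy by the residual

$$\mathcal E(t)=\big(\|(I-J_\zeta^{F_1})t\|^2+\|(I-J_\zeta^{F_2})Bt\|^2\big)^{1/2}.$$

Byrne et al. [5] gave weakly and strongly convergent methods for (1.1). Later authors sought to speed them up by inertia [23] and by conjugate gradient-like directions [25], which go back to Iiduka's work [8]. Sitthithakerngkiet, Ahmad, Ali and Berinde [22] combine alternating inertia, a three-term direction and a contraction step. They prove strong convergence to the viscosity solution $z=P_\Omega f(z)$, where $f$ is a contraction. Their evidence for acceleration is numerical.

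**Remark 1.1.** Two features of [22] lead to our question.

(i) The inertial and conjugate gradient terms are negligible relative to the viscosity weight. They enter the proofs as errors and yield no improved rate.

(ii) Their motivation is that $B^*(I-J_\zeta^{F_2})B$ is regarded as a gradient [22, Lemma 2.4]. In general it is not one. If $B=I$, ζ = 1 and $F_2$ is the rotation of the plane by π/2, this map is the nonsymmetric matrix $(I+F_2)/2$.

How much gradient structure does acceleration need? We measure this structure by an angle θ ∈ [0, π/2] (Definition 2.1). For a smooth operator, the condition says that the numerical range of every derivative lies in the sector $|\arg|\le\theta$. Subdifferentials have θ = 0, k-cyclically monotone operators have θ = π/k, and every maximal monotone operator has θ = π/2. The optimal residual orders are as follows.

| Operators | SVIP (1.1) | One inclusion |
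|---|---|---|
| maximal monotone | $N^{-1/2}$ | $N^{-1}$ [10, 14, 21] |
| θ-sectorial, 0 < θ < π/2 | $N^{-(1-\theta/\pi)}$ | $N^{-2(1-\theta/\pi)}$ |
| k-cyclically monotone, k ≥ 3 | $N^{-(1-1/k)}$ | $N^{-2(1-1/k)}$ |

The entries without references are proved here, with upper and lower bounds that match up to constants depending on θ or k. As θ → 0, the SVIP exponent tends to 1. This is the exponent that Nesterov's method [19] gives for split minimization through Moreau envelopes, and it is optimal already for linear equations [18].

For linear equations, the influence of the shape of the spectrum on polynomial acceleration is classical [20]. Azizian et al. [2] use it for smooth games, with local conclusions in the nonlinear case. Chen, Lan and Ouyang [7] accelerate an explicitly given gradient part of a monotone operator. Jang and Ryu [9] use nonsymmetric Jacobians to show that higher derivatives do not accelerate fixed point computation. We know of no earlier global acceleration theorem for nonlinear operators assumed only to be sectorial or k-cyclically monotone.

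Several ideas in the proofs come from elsewhere:

- The link between sectors and cyclic monotonicity is due to Asplund [1] for linear maps. A related nonlinear notion is angle-boundedness [4].
- The stability argument uses multipliers and continuation, as in [13, 16, 24].
- Harmonic extension is a standard device for nonlocal operators [6, 11], and fractional differences are treated in [15].
- Our use of increasing regularization follows [12]. The lower bound uses a resisting oracle [18, 21].

The new ingredient is a multiplier with the optimal phase for nonlinear sectorial operators (Lemmas 3.2–3.4).

## 2. PRELIMINARIES

Inner products are extended to complexifications, linearly in the first argument. Put $\Sigma_\theta=\{re^{i\psi}:r\ge0,\ |\psi|\le\theta\}$. A locally Lipschitz map from a planar open set into a Hilbert space is differentiable almost everywhere.

**Definition 2.1.** A maximal monotone operator $F$ is *θ-sectorial* if every locally Lipschitz map $(s,y)\mapsto(q,v)\in\operatorname{gra}F$, defined on a planar open set, satisfies

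$$Z:=\langle v_s+iv_y,\ q_s+iq_y\rangle\in\Sigma_\theta\quad\text{almost everywhere}.$$

It is *k-cyclically monotone* if $\sum_{j=1}^k\langle v_j,q_j-q_{j+1}\rangle\ge0$ whenever $(q_j,v_j)\in\operatorname{gra}F$ and $q_{k+1}=q_1$.

**Lemma 2.2.** *Let $F$ be maximal monotone.*

(i) *If $F$ is k-cyclically monotone, k ≥ 2, then it is (π/k)-sectorial. In particular, subdifferentials are 0-sectorial.*

(ii) *Suppose that $\operatorname{gra}F$ is affine. Then $F$ is θ-sectorial if and only if $\langle v,q\rangle\in\Sigma_\theta$ on the complexified direction space of its graph. For θ = π/k, this implies k-cyclic monotonicity.*

(iii) *The θ-sectorial operators are closed under translations of the graph, positive multiples, products and the Yosida approximation $F_\varepsilon=(F^{-1}+\varepsilon I)^{-1}$. They are also closed under addition of an everywhere defined $C^1$ map with θ-sectorial derivatives.*

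*Proof.* (i) Monotonicity gives $\operatorname{Re}Z\ge0$, which settles k = 2. For k ≥ 3, apply the cyclic inequality to the image of a small regular k-gon centred at a point of differentiability, in both orientations. Dividing by the squared radius and passing to the limit gives

$$(1-\cos(2\pi/k))\operatorname{Re}Z\ge\sin(2\pi/k)\,|\operatorname{Im}Z|.$$

(ii) The derivatives in Definition 2.1 lie in the direction space, and affine maps realize every pair of directions. Cyclic sums are invariant under translations of the graph. By the discrete Fourier transform, such a sum is a positive multiple of $\sum_\omega\operatorname{Re}[(1-e^{-i\omega})\langle\hat v(\omega),\hat q(\omega)\rangle]$, where $\omega=2\pi j/k$, $1\le j<k$. Each term is nonnegative because $|\arg(1-e^{-i\omega})|\le\pi/2-\pi/k$.

(iii) These operations preserve maximal monotonicity. They leave $Z$ unchanged, scale it, or add an element of the convex cone $\Sigma_\theta$. For $F_\varepsilon$ the added element is $\varepsilon\|v_s+iv_y\|^2$. ∎

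**Lemma 2.3** ([3, Chapter 23]). *The resolvents of maximal monotone operators are exactly the everywhere defined firmly nonexpansive maps. Yosida approximations are everywhere defined and Lipschitz. If $F^{-1}(0)\neq\emptyset$, then $J_\lambda^Fa\to P_{F^{-1}(0)}a$ strongly as λ → ∞.*

Fix $L\ge1+\|B\|^2$, and define

$$Ax=(x,Bx),\qquad r=I-J_\zeta^{F_1\times F_2},\qquad \Phi=L^{-1}A^*\circ r\circ A.$$

One evaluation of Φ uses each of $J_\zeta^{F_1},J_\zeta^{F_2},B,B^*$ once. Since $r$ is firmly nonexpansive and $\|A\|^2\le L$,

$$\langle\Phi x-\Phi x',x-x'\rangle\ge L^{-1}\|r(Ax)-r(Ax')\|^2\ge\|\Phi x-\Phi x'\|^2.$$

In particular,

$$L\|\Phi x\|^2\le\mathcal E(x)^2\le L\langle\Phi x,x-z\rangle\qquad(z\in\Omega). \tag{2.1}$$

Thus $\mathcal G=\{(x-\Phi x,\Phi x):x\in\mathcal H_1\}$ is the graph of a maximal monotone operator $F_0$ whose zero set is Ω.

For the plain iteration $x_{n+1}=x_n-\Phi x_n$, (2.1) gives $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\mathcal E(x_n)^2/L$. Hence, for all maximal monotone $F_1,F_2$,

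$$\min_{n<N}\mathcal E(x_n)\le\sqrt{L/N}\,\operatorname{dist}(x_0,\Omega). \tag{2.2}$$

## 3. THE ALGORITHM AND ITS STRONG CONVERGENCE

**Assumption 3.1.** The operators $F_1,F_2$ are θ-sectorial with 0 < θ < π/2, the set Ω is nonempty, and $f:\mathcal H_1\to\mathcal H_1$ is a contraction with constant $c\in[0,1)$.

Put

$$\rho=1-\theta/\pi\in(\tfrac12,1),\qquad \alpha=2\rho\in(1,2),\qquad \mu_l=2^{-l\alpha}.$$

The algorithms use a positive integer $K$, which will depend only on θ and $c$.

---

**Algorithm 1** Sweep$(l,a,x)$

**Initialization:** Given $l\ge1$, an anchor $a$ and a point $x$, put $v_n=\Phi x$ and $q_n=x-\Phi x$ for all $n\le0$. Set $n=0$ and $\sigma=2^{-l}$.

**Step 1.** Repeat the following $K/\sigma$ times. Increase $n$ by one and compute

$$x_n=a-\sum_{j\ge1}(\sigma-1)^j\left[\binom{1+\rho}{j}(q_{n-j}-a)+\binom{1-\rho}{j}v_{n-j}\right], \tag{3.1}$$

$$v_n=\Phi x_n,\qquad q_n=x_n-v_n.$$

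**Step 2.** If σ = 1/2, return $x_n$. Otherwise replace $a$ by $q_n+2^{-\alpha}(a-q_n)$ and σ by 2σ. Keep the stored sequences and return to Step 1.

---

**Algorithm 2** Fractional viscosity algorithm

**Initialization:** Choose $u_0=t_0\in\mathcal H_1$ and set $i=1$.

**Step 1.** For $0\le l\le i$, put $a_l=u_{i-1}+(\mu_i/\mu_l)(f(u_{i-1})-u_{i-1})$.

**Step 2.** Put $x^0=a_0$, and compute $x^l=\text{Sweep}(l,a_l,x^{l-1})$ for $l=1,\dots,i$.

**Step 3.** Put $t_i=x^i$ and $u_i=t_i-\Phi t_i$. Increase $i$ by one and return to Step 1.

---

The constant tail in (3.1) is computed from $\sum_{j\ge0}(\sigma-1)^j\binom pj=\sigma^p$. In the limiting case ρ = 1, with β = 1 − σ, the recurrence becomes

$$x_n-x_{n-1}=-2\beta\,\Phi x_{n-1}+\beta^2(x_{n-1}-x_{n-2})+\beta^2\,\Phi x_{n-2}+\sigma^2(a-x_{n-1}).$$

So (3.1) is a fractional version of a three-term direction with a viscosity term. For small σ, its momentum parameter is close to one.

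Until Theorem 3.8, constants denoted by $C$ or $c_j$ are positive and depend only on θ.

We first prove an inequality in continuous time. For 0 ≤ γ ≤ 1, define a bounded form on the Sobolev space $H^{1/2}(\mathbb R)$, scalar or Hilbert-valued, by

$$\mathfrak a_\gamma(Y,P)=\frac1{2\pi}\int_{\mathbb R}\Big(i\xi\cos\theta+\sqrt{\xi^2\sin^2\theta+\gamma^2}\Big)\langle\hat Y(\xi),\hat P(\xi)\rangle\,d\xi.$$

**Lemma 3.2.** *Let $\varphi:\mathcal H\to\mathcal H$ be Lipschitz and θ-sectorial, with φ(0) = 0, and let 0 < γ ≤ 1. If $Y\in H^{1/2}(\mathbb R;\mathcal H)$ and $P(s)=e^{\gamma s}\varphi(e^{-\gamma s}Y(s))$, then $P\in H^{1/2}$ and $\mathfrak a_\gamma(Y,P)\ge0$.*

*Proof.* Up to a factor depending on the Lipschitz constant, $\|P(s)\|$ is bounded by $\|Y(s)\|$, and $\|P(s)-P(s')\|$ is bounded by

$$\|Y(s)-Y(s')\|+\min\{1,|s-s'|\}\,\|Y(s)\|.$$

The double integral formula for the $H^{1/2}$ seminorm shows that $Y\mapsto P$ maps bounded sets of $H^{1/2}$ to bounded sets. This map is continuous in $L^2$, so it takes strongly convergent sequences in $H^{1/2}$ to weakly convergent ones. By density, we may assume that $\hat Y$ is smooth and compactly supported.

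On the half-plane $y\ge0$, put

$$X(s,y)=\frac{e^{-\gamma s}}{2\pi}\int\hat Y(\xi)e^{i\xi s-\lambda(\xi)y}\,d\xi,\qquad \lambda(\xi)=\gamma\cot\theta+\sqrt{\xi^2+\gamma^2/\sin^2\theta}.$$

Let $U=\sin\theta\,X_s+\cos\theta\,X_y$ and $V=\sin\theta\,X_y-\cos\theta\,X_s$. The identity $\lambda^2-2\gamma\lambda\cot\theta=\xi^2+\gamma^2$ gives

$$\partial_s(e^{2\gamma s}U)+\partial_y(e^{2\gamma s}V)=0.$$

Apply Definition 2.1 to $(X,p)$, where $p=\varphi(X)$. It gives

$$\langle p_s,U\rangle+\langle p_y,V\rangle=\sin\theta\operatorname{Re}Z-\cos\theta\operatorname{Im}Z\ge0.$$

Multiply by $e^{2\gamma s}$ and integrate by parts. Since $e^{\gamma s}X$ and its derivatives decay rapidly, we obtain

$$0\le-\int e^{2\gamma s}\langle p(s,0),V(s,0)\rangle\,ds.$$

The Fourier transform of $-e^{\gamma s}V(s,0)$ is $((i\xi-\gamma)\cos\theta+\lambda\sin\theta)\hat Y$. So the right side equals $\mathfrak a_\gamma(Y,P)$. ∎

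An algorithm sees the operator at isolated points only. We therefore interpolate its iterates so that the intermediate values contribute nothing. Below, a scalar convolution operator acts on Hilbert-valued sequences coordinatewise, and its symbol is its eigenvalue on $(e^{i\omega n})_n$.

**Lemma 3.3.** *There are real convolution operators $M_\gamma$ on $\ell^2(\mathbb Z)$, 0 ≤ γ ≤ 1, depending only on θ and γ, whose symbols satisfy*

$$\operatorname{Re}m_\gamma\ge0,\qquad |m_\gamma-m_0|\le C\gamma,$$

*with the following property. Let γ > 0, and let $(q_n,v_n)$ and $(q_*,v_*)$ lie in $\mathcal G$. If $\tilde q_n=e^{\gamma n}(q_n-q_*)$ and $\tilde v_n=e^{\gamma n}(v_n-v_*)$ are square summable, then*

$$\langle M_\gamma\tilde q,\tilde v\rangle\ge0. \tag{3.2}$$

*Proof.* Let $I_n=[n,n+\frac12]$, and let $\mathcal V$ be the closed subspace of $H^{1/2}$ consisting of the functions that vanish on every $I_n$. On $\mathcal V$, the double integral seminorm dominates the $L^2$ norm. Hence the forms $\mathfrak a_\gamma$ are uniformly coercive on $\mathcal V$.

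Fix a smooth compactly supported function $h$ that equals 1 on $I_0$ and 0 on the other $I_n$. For $w\in\ell^2$, put

$$T_\gamma w(s)=\sum_n w_ne^{\gamma(s-n)}h(s-n).$$

By the Lax–Milgram theorem, there is a unique $Y_\gamma w\in T_\gamma w+\mathcal V$ with $\mathfrak a_\gamma(Y_\gamma w,\mathcal V)=0$. Define

$$\langle M_\gamma w,w'\rangle=\mathfrak a_\gamma(Y_\gamma w,T_\gamma w').$$

This operator is bounded and commutes with shifts. Its symbol has nonnegative real part, because $\langle M_\gamma w,w\rangle=\mathfrak a_\gamma(Y_\gamma w,Y_\gamma w)$. Both $\mathfrak a_\gamma-\mathfrak a_0$ and $T_\gamma-T_0$ have norm at most $C\gamma$. Uniform coercivity gives the same bound for $Y_\gamma-Y_0$, and hence for $M_\gamma-M_0$.

We first prove (3.2) with $\mathcal G$ replaced by the graph of any θ-sectorial $F$. Translate so that $(q_*,v_*)=0$. Apply Lemma 3.2 with $\varphi=F_\varepsilon$ and $Y=Y_\gamma(\tilde q+\varepsilon\tilde v)$. On $I_n$ we have $e^{-\gamma s}Y(s)=q_n+\varepsilon v_n$, so $P(s)=e^{\gamma s}v_n$. Thus $P-T_\gamma\tilde v\in\mathcal V$, and

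$$\langle M_\gamma(\tilde q+\varepsilon\tilde v),\tilde v\rangle=\mathfrak a_\gamma(Y,P)\ge0.$$

Letting ε → 0 proves the claim for $F$.

For $\mathcal G$, put $x_n=q_n+v_n$ and $r_n=r(Ax_n)$, and form the weighted differences $\tilde x,\tilde r$ in the same way. The pairs $(Ax_n-r_n,r_n)$ lie in the graph of the θ-sectorial operator $\zeta(F_1\times F_2)$. Therefore

$$\langle M_\gamma\tilde x,\tilde v\rangle=L^{-1}\langle M_\gamma A\tilde x,\tilde r\rangle\ge L^{-1}\langle M_\gamma\tilde r,\tilde r\rangle\ge\langle M_\gamma\tilde v,\tilde v\rangle.$$

The last step uses Parseval's identity, $\operatorname{Re}m_\gamma\ge0$ and $\tilde v=L^{-1}A^*\tilde r$. This is (3.2). ∎

**Lemma 3.4.** *For 0 < ω ≤ π, one has $m_0(\omega)=(1-e^{-i\omega})e^{-i\chi(\omega)}$ with $0\le\chi(\omega)\le\theta$.*

*Proof.* For 0 < ω < 2π, using principal powers, put

$$b(s)=(1-e^{2\pi is})^{-\rho}(1+e^{2\pi is})^{\rho-1},\qquad g_+=e^{i\omega s}b,\qquad g_-=e^{i(\omega-2\pi)s}\bar b.$$

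Fix $1<p<1/\rho$. The function $b$ belongs to the Hardy class with exponent $p$. Thus $g_+$ has only positive frequencies and $g_-$ has only negative ones. For $0<|s|<\frac12$,

$$g_\pm(s)=\tfrac12k(s)e^{\pm i(\pi\rho/2)\operatorname{sgn}s},\qquad k(s)=e^{i(\omega-\pi)s}|\sin\pi s|^{-\rho}(\cos\pi s)^{\rho-1}.$$

Define

$$g=\frac{e^{i\pi\rho/2}g_--e^{-i\pi\rho/2}g_+}{i\sin\theta},\qquad g^\sharp=\frac{e^{i(\theta+\pi\rho/2)}g_--e^{-i(\theta+\pi\rho/2)}g_+}{i\sin\theta}.$$

Since πρ + θ = π, the pair $(g,g^\sharp)$ equals $(0,k)$ on $(0,\frac12)$ and $(k,0)$ on $(-\frac12,0)$.

Let $Y^\omega$ be the primitive of $g$ with $Y^\omega(s+1)=e^{i\omega}Y^\omega(s)$. Put $\Gamma(\omega)=\int_0^{1/2}k$, which has positive real part. On $I_n$, the function $Y^\omega$ has the constant value $e^{i\omega n}\bar\Gamma/(1-e^{-i\omega})$. The symbol of $\mathfrak a_0$ is $i\xi e^{-i\theta\operatorname{sgn}\xi}$, so the associated operator takes $Y^\omega$ to $g^\sharp$. This function vanishes between the intervals $I_n$ and has integral $e^{i\omega n}\Gamma$ over $I_n$.

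Now integrate $Y^\omega$ against a smooth function of ω with compact support in (0, 2π). Integration by parts in ω shows that the result lies in $W^{1,p}(\mathbb R)\subset H^{1/2}$ and that its image under the operator lies in $L^p$. Since $H^{1/2}\subset L^{p/(p-1)}$, the form $\mathfrak a_0$ is computed by integration against that image. These superpositions therefore solve the variational problem of Lemma 3.3. Their values on the $I_n$ are dense in $\ell^2$, so

$$m_0=(1-e^{-i\omega})\,\Gamma/\bar\Gamma,\qquad \chi=-2\arg\Gamma.$$

For 0 ≤ ω ≤ π and 0 < s < 1/2, both $(\omega-\pi)s$ and $\arg\Gamma$ lie in $[-\pi/2,0]$. Hence

$$(\arg\Gamma)'=|\Gamma|^{-1}\int_0^{1/2}s\,|k(s)|\cos\big((\omega-\pi)s-\arg\Gamma\big)\,ds\ge0.$$

At ω = 0 the function $g_-$ has mean zero. This gives $\Gamma/\bar\Gamma=-e^{i\pi\rho}=e^{-i\theta}$, so χ(0) = θ. Finally, χ(π) = 0. ∎

Let $S$ be the delay operator, $(Sw)_n=w_{n-1}$. For 0 < σ ≤ 1/2, put $D=I-(1-\sigma)S$, and define its real powers by the binomial series. These operators are causal, and $D^p$ multiplies constant sequences by $\sigma^p$.

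Let $\ell^2_\gamma$ have squared norm $\sum e^{2\gamma n}\|w_n\|^2$, where $0<\gamma\le\sigma/2$. We identify it with $\ell^2$ through $w_n\mapsto e^{\gamma n}w_n$. Then $D$ has symbol $d(\omega)=1-(1-\sigma)e^\gamma e^{-i\omega}$, and

$$\operatorname{Re}d\ge\sigma/2,\qquad |d|\ge\tfrac12|1-e^{-i\omega}|. \tag{3.3}$$

**Lemma 3.5.** *There are $c_1,c_2>0$, with $c_2\le1/2$, such that for $\gamma=c_2\sigma$ the symbol $\Pi=m_\gamma+c_1\sigma/2$ satisfies*

$$|\Pi|\le C|d|,\qquad \operatorname{Re}\big(\Pi\,\overline{d^{\alpha}}\big)\ge\tfrac18c_1\sigma|d|^\alpha.$$

*Proof.* The first bound follows from (3.3) and Lemmas 3.3 and 3.4. For the second, by symmetry, take 0 < ω ≤ π. Since $d$ is a positive combination of 1 and $1-e^{-i\omega}$, its argument δ lies in $[0,(\pi-\omega)/2]$. Lemma 3.4 gives $\delta-\theta\le\arg m_0\le\pi/2$. Since $(\alpha-1)\pi/2=\pi/2-\theta$,

$$-\frac\pi2+(\alpha-1)\Big(\frac\pi2-\delta\Big)\le\arg m_0-\alpha\delta\le\frac\pi2-\delta.$$

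In particular, $\operatorname{Re}(m_0\overline{d^\alpha})\ge0$. Also $\pi/2-\delta\ge\cos\delta\ge\sigma/(2|d|)$.

If δ ≥ π/6, then $|m_0|\ge|\operatorname{Im}d|\ge|d|/2$. The phase bounds then give $\operatorname{Re}(m_0\overline{d^\alpha})\ge c_1\sigma|d|^\alpha$ for some $c_1$ independent of γ. If δ < π/6, then $\operatorname{Re}d^\alpha\ge|d|^\alpha/2$. In both cases,

$$\operatorname{Re}\big((m_0+c_1\sigma/2)\overline{d^\alpha}\big)\ge\tfrac14c_1\sigma|d|^\alpha.$$

Choose $c_2$ so small that $|m_\gamma-m_0|\le c_1\sigma/8$. ∎

From now on $\gamma=c_2\sigma$. We write

$$\|w\|_{\sigma,N}^2=\sum_{n\le N}e^{2\gamma(n-N)}\|w_n\|^2.$$

A norm bound for a causal operator on $\ell^2_\gamma$ also holds for these truncated norms.

**Lemma 3.6.** *Let $(q_n,v_n)_{n\le N}$ be a bounded sequence in $\mathcal G$, let $(q_*,v_*)\in\mathcal G$, and put $g=D^{1+\rho}(q-q_*)+D^{1-\rho}(v-v_*)$. Then*

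$$\sigma\|D^\rho(q-q_*)\|_{\sigma,N}+\sigma^{\rho+1/2}\|q_N-q_*\|\le C\|g\|_{\sigma,N}.$$

*Proof.* Translate so that $(q_*,v_*)=0$, and hence Φ0 = 0. By (3.2) and monotonicity, $\langle\Pi q,v\rangle\ge0$ for every two-sided sequence in $\mathcal G$ that belongs to $\ell^2_\gamma$. For such a sequence, substitute $v=D^{\rho-1}g-D^\alpha q$ and use Lemma 3.5:

$$0\le C\|D^\rho q\|\,\|g\|-\tfrac18c_1\sigma\|D^\rho q\|^2. \tag{3.4}$$

Continue the given sequence in $\mathcal G$ by requiring $g_n=0$ for $n>N$. This condition determines $x_n=q_n+v_n$ from the past. We claim that the continuation belongs to $\ell^2_\gamma$.

The identity $q+D^{-\alpha}v=D^{-1-\rho}g$ shows that, on the indices $n>N$, the sequence $x$ solves

$$x=w-\lambda H\Phi(x),\qquad H=D^{-\alpha}-I, \tag{3.5}$$

with λ = 1. Here $w\in\ell^2_\gamma$ contains the contribution of the past, and sequences in (3.5) are taken to vanish for $n\le N$. Since $H$ is strictly causal, (3.5) has a unique solution for every $w$ and every λ ∈ [0, 1].

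If that solution lies in $\ell^2_\gamma$, then $v=\Phi(x)$ and $q=w-((1-\lambda)I+\lambda D^{-\alpha})v$ satisfy $\langle\Pi q,v\rangle\ge0$. Both $\operatorname{Re}\Pi$ and $\operatorname{Re}(\Pi d^{-\alpha})$ have positive lower bounds. Hence $\|v\|\le\Lambda\|w\|$, with Λ independent of λ and $w$.

Call λ *stable* if the solution lies in $\ell^2_\gamma$ for every $w\in\ell^2_\gamma$. Zero is stable. For a stable λ, causality gives $\|P_jv\|\le\Lambda\|P_jw\|$ for arbitrary $w$, where $P_j$ truncates after time $j$. Let $|\lambda'-\lambda|\Lambda\|H\|\le\frac12$. Regard the equation for λ′ as the equation for λ with input $w-(\lambda'-\lambda)Hv$. This gives $\|P_jv\|\le2\Lambda\|w\|$ for all $j$, so λ′ is stable. Finitely many such steps reach λ = 1 and prove the claim.

Now (3.4) applies and bounds the first term of the lemma. For the second, write $q=D^{-\rho}D^\rho q$. The Cauchy–Schwarz inequality and (3.3) give

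$$\|q_N\|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|d|^{-2\rho}d\omega\;\|D^\rho q\|_{\sigma,N}^2\le C\sigma^{1-2\rho}\|D^\rho q\|^2_{\sigma,N},$$

because 2ρ > 1. ∎

For an anchor $a$, define the regularized residual

$$\eta_{l,a}(x)=\|v/\mu_l+q-a\|,\qquad (q,v)=(x-\Phi x,\Phi x),$$

and put $J_l=(I+F_0/\mu_l)^{-1}$. Since $q=J_l(q+v/\mu_l)$,

$$\|q-J_la\|\le\eta_{l,a}(x). \tag{3.6}$$

**Lemma 3.7.** *For every ε > 0 there is $K_0(\theta,\varepsilon)$ such that, for $K\ge K_0$ and all $l,a,x$,*

$$\eta_{l,a}(\mathrm{Sweep}(l,a,x))\le\varepsilon\,\eta_{l,a}(x).$$

*Proof.* Put $\kappa=e^{-c_2K}$. Consider the pass through Step 1 with $\sigma=2^{-j}$. Denote its anchor by $b$, and let it cover the times $N_0<n\le N=N_0+K/\sigma$. Its equilibrium is the point of $\mathcal G$ given by $q_*=J_jb$ and $v_*=\mu_j(b-q_*)$. Since $\mu_j=\sigma^{2\rho}$,

$$g:=D^{1+\rho}(q-b)+D^{1-\rho}v=D^{1+\rho}(q-q_*)+D^{1-\rho}(v-v_*).$$

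Put $\Delta_j=\sigma^{-\rho-1/2}\|g\|_{\sigma,N_0}$. For the first pass the history is constant, so

$$\Delta_l\le C\eta_{l,a}(x). \tag{3.7}$$

Equation (3.1) says that $g_n=0$ during the pass. Thus $\|g\|_{\sigma,N}=\kappa\sigma^{\rho+1/2}\Delta_j$, and Lemma 3.6 yields

$$\sigma\|D^\rho(q-q_*)\|_{\sigma,N}\le C\kappa\sigma^{\rho+1/2}\Delta_j,\qquad \|q_N-q_*\|\le C\kappa\Delta_j. \tag{3.8}$$

Suppose that $j\ge2$, and use primes for the next pass. The anchor $b^\circ=q_*+2^{-\alpha}(b-q_*)$ would have the same equilibrium $(q_*,v_*)$ at level $j-1$. By (3.8), the actual anchor satisfies $\|b'-b^\circ\|\le C\kappa\Delta_j$. Since $J_{j-1}$ and $I-J_{j-1}$ are nonexpansive,

$$\|q_*'-q_*\|+\mu_j^{-1}\|v_*'-v_*\|\le C\kappa\Delta_j. \tag{3.9}$$

Using $v-v_*=D^{\rho-1}g-D^\alpha(q-q_*)$, we obtain, for times up to $N$,

$$g'=(D')^{1-\rho}\big((D')^\alpha-D^\alpha\big)(q-q_*)+(D')^{1-\rho}D^{\rho-1}g+(2\sigma)^{1+\rho}(b^\circ-b').$$

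In the old weight, the symbols $d,d'$ have positive real parts and $|d'-d|\le2\sigma\le4|d|$. Consequently,

$$|d'|^{1-\rho}\,|(d')^\alpha-d^\alpha|\le C\sigma|d|^\rho,\qquad |d'/d|\le5.$$

By (3.8), each of the three terms of $g'$ has $\|\cdot\|_{\sigma,N}$-norm at most $C\kappa\sigma^{\rho+1/2}\Delta_j$. Since $\|\cdot\|_{2\sigma,N}\le\|\cdot\|_{\sigma,N}$, it follows that $\Delta_{j-1}\le C\kappa\Delta_j$. For large $K$, therefore, $\Delta_j\le8^{-(l-j)}\Delta_l$.

In the last pass σ = 1/2, and the formula for $v-v_*$ also gives $\|v_N-v_*\|\le C\kappa\Delta_1$. Compare the output with the first equilibrium, at which $\eta_{l,a}$ vanishes. Summing (3.9) and using $\mu_j/\mu_l\le4^{l-j}$, we find

$$\eta_{l,a}(\mathrm{Sweep}(l,a,x))\le C\kappa\sum_{j=1}^l4^{l-j}\Delta_j\le2C\kappa\Delta_l.$$

Together with (3.7), this proves the lemma. ∎

We can now prove the main upper bound.

**Theorem 3.8.** *Let Assumption 3.1 hold, and take $K\ge K_0(\theta,(1-c)/28)$. Then the sequence $\{t_i\}$ of Algorithm 2 converges strongly to $z=P_\Omega f(z)$.*

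*Let $t^{[N]}$ be the last $t_i$ completed within $N\ge1$ evaluations of Φ, and put $R=\|t_0-z\|+\|f(z)-z\|$. Then*

$$\mathcal E(t^{[N]})\le C\sqrt L\,R\,N^{-(1-\theta/\pi)},\qquad \|\Phi t^{[N]}\|\le CR\,N^{-2(1-\theta/\pi)},$$

*where $C$ depends only on θ, $c$ and $K$.*

*Proof.* Put $\varepsilon=(1-c)/28$. Fix $i$, and write

$$u=u_{i-1},\qquad p_l=J_la_l,\qquad \eta_l=\eta_{l,a_l}(x^l),\qquad \delta=\|u-p_i\|.$$

We have $\eta_0=0$, because $\mu_0=1$ and $x^0=a_0$. The equation for $p_l$ is

$$0\in F_0p_l+\mu_i(p_l-f(u))+(\mu_l-\mu_i)(p_l-u).$$

For $l<i$, monotonicity gives $\langle u-p_l,p_l-p_i\rangle\ge0$, so $\|p_l-u\|\le\delta$.

The vector $\mu_l(a_l-u)$ does not depend on $l$. With $q=x^{l-1}-\Phi x^{l-1}$, this fact and (3.6) give

$$\eta_{l,a_l}(x^{l-1})\le2^\alpha\eta_{l-1}+(2^\alpha-1)\|q-u\|\le7\eta_{l-1}+3\delta.$$

By Lemma 3.7, $\eta_l\le\varepsilon(7\eta_{l-1}+3\delta)$. Since ε ≤ 1/28, induction on $l$ yields

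$$\|u_i-J_if(u_{i-1})\|\le\eta_i\le4\varepsilon\delta. \tag{3.10}$$

Put $e_i=\|u_i-z\|$ and $s_i=\|J_if(z)-z\|$. Then $s_i\le\|f(z)-z\|$, and $s_i\to0$ by Lemma 2.3. We have $\|p_i-z\|\le ce_{i-1}+s_i$ and $\delta\le2e_{i-1}+s_i$. So (3.10) gives

$$e_i\le(c+8\varepsilon)e_{i-1}+2s_i\le\tfrac{1+c}2\,e_{i-1}+2s_i.$$

Hence $e_i\to0$ and $e_i\le4R/(1-c)$. Moreover,

$$\|\Phi t_i\|\le\mu_i\big(\eta_i+\|f(u_{i-1})-u_i\|\big)\le CR\,2^{-i\alpha}.$$

It follows that $t_i=u_i+\Phi t_i\to z$ and $\|t_i-z\|\le CR$. By (2.1), $\mathcal E(t_i)^2\le CLR^22^{-i\alpha}$. These bounds also hold for $i=0$.

A sweep at level $l$ uses at most $K2^{l+1}$ evaluations, so $t_i$ is completed within $K2^{i+3}$ evaluations. If $t^{[N]}=t_i$, then $N<K2^{i+4}$. This gives both rates. ∎

## 4. OPTIMALITY

The lower bound applies to all deterministic methods, with arbitrary memory and arbitrary query points. It also allows any resolvent parameters up to ζ.

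**Theorem 4.1.** *Let 0 < θ ≤ π/2, ρ = 1 − θ/π, N ≥ 1 and R > 0. Let $\mathcal H_1=\ell^2\oplus\mathbb R$ and $B(u,y)=y$, and let $F_2$ be the normal cone of $\{0\}\subset\mathbb R$. Consider a deterministic method that makes at most $N$ evaluations of resolvents $J_\lambda^{F_1}$, with $0<\lambda\le\zeta$, and returns a point $t$.*

*There is a θ-sectorial $F_1$ with affine graph whose unique zero has norm $R$ and solves (1.1), such that*

$$\mathcal E(t)\ge\frac{2\sin\theta}{e\sqrt5}\,\frac{R}{(2N+3)^{\rho}},\qquad \|t-J_\zeta^{F_1}t\|\ge\frac{R}{e\,(2N+3)^{2\rho}}.$$

*Proof.* After rescaling $F_1$, we may take ζ = 1. We may also assume that exactly $N$ queries are made. We treat the output as query $N+1$, with λ = 1.

*A slow chain.* Let $\mathcal L$ be the real Hilbert space of $L^2$ functions on the unit circle with real Fourier coefficients, and let $H^2$ be its Hardy subspace. Put

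$$\beta=\frac{N+1}{N+2},\qquad h(w)=\Big(\frac{1-w}{1+w}\Big)^{2\rho},\qquad \mu=h(\beta)=(2N+3)^{-2\rho},\qquad z(w)=\frac{R\sqrt{1-\beta^2}}{w-\beta}.$$

Then $\|z\|=R$ and $z\perp H^2$. On the circle, $-h$ has argument ±θ almost everywhere. Let Λ be multiplication by $\mu-h$ on its natural domain. It is maximal monotone, and $\Lambda-\mu I$ is θ-sectorial.

The resolvent of $u\mapsto\Lambda(u-z)$ is

$$u\mapsto j_\lambda u+(1-j_\lambda)z,\qquad j_\lambda=\frac1{1+\lambda(\mu-h)}.$$

The function $h$ maps the disc conformally onto the sector $|\arg|<\pi-\theta$. For 0 < λ ≤ 1, therefore, $j_\lambda$ has one simple pole $w_\lambda\in(-1,0)$ and is bounded away from that pole. Let $b_\lambda(w)=(w-w_\lambda)/(1-w_\lambda w)$. Then $b_\lambda j_\lambda$ is bounded and analytic, $j_\lambda(\beta)=1$, and $b_\lambda(\beta)\ge\beta$.

For query parameters $\lambda_1,\lambda_2,\dots$, put

$$W_0=H^2,\qquad W_n=(b_{\lambda_1}\cdots b_{\lambda_n})^{-1}H^2.$$

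Each $W_{n-1}$ has codimension one in $W_n$, and the resolvent with parameter $\lambda_n$ maps $W_{n-1}$ into $W_n$. For a finite Blaschke product $b$, we have $(b-b(\beta))z\in H^2$. Hence

$$\operatorname{dist}(z,W_{N+1})=R\prod_{n=1}^{N+1}b_{\lambda_n}(\beta)\ge R\beta^{N+1}\ge R/e.$$

Whatever the parameters are, we can thus choose $\ell\perp W_{N+1}$ with $\|\ell\|\le1$ and $\langle\ell,z\rangle=R/e$.

*The operator.* For a linear isometry $U:\mathcal L\to\ell^2$ and $\nu=2\sqrt\mu\sin\theta$, define

$$Gu=U\Lambda(U^*u-z)+\mu(I-UU^*)u,\qquad F_1(u,y)=\big(Gu,\ y-\nu\langle u-Uz,U\ell\rangle\big).$$

For complex directions $(u,y)$,

$$|\nu\langle u,U\ell\rangle\bar y|\le\sin\theta\,(\mu\|u\|^2+|y|^2).$$

Thus $\mu\|u\|^2+|y|^2-\nu\langle u,U\ell\rangle\bar y\in\Sigma_\theta$. Adding the contribution of $\Lambda-\mu I$ verifies the condition of Lemma 2.2(ii). The resolvent of $F_1$ is everywhere defined and sends $(u,y)$ to

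$$u'=J_\lambda^Gu,\qquad y'=\frac{y+\lambda\nu\langle u'-Uz,U\ell\rangle}{1+\lambda}.$$

So $F_1$ is maximal monotone and θ-sectorial. Its unique zero $(Uz,0)$ solves (1.1).

*The oracle.* First define $U$ on $W_0$, with range of infinite codimension. Upon the query $((u_n,y_n),\lambda_n)$, extend $U$ to $W_n$ by a unit vector orthogonal to $UW_{n-1}$ and to $u_1,\dots,u_n$. After query $N+1$, extend $U$ to $W_{N+1}^\perp$ with range orthogonal to $UW_{N+1}$ and to all the $u_n$, and choose $\ell$.

Then $U^*u_n$ lies in $W_{n-1}$ and is determined when query $n$ is made. The correct answer to that query is

$$u_n'=U\big(j_{\lambda_n}U^*u_n+(1-j_{\lambda_n})z\big)+\frac{u_n-UU^*u_n}{1+\lambda_n\mu},\qquad y_n'=\frac{y_n-\lambda_n\nu R/e}{1+\lambda_n},$$

because $\langle u_n',U\ell\rangle=0$. It depends only on choices already made. So all answers are consistent with the final operator.

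For the output $t=(u,y)$, we obtain

$$\mathcal E(t)^2\ge\tfrac14(y+\nu R/e)^2+y^2\ge\frac{(\nu R/e)^2}{5}.$$

Finally, $\|t-J_1^{F_1}t\|\ge\|u-u'\|=\|Gu'\|\ge\mu\|u'-Uz\|\ge\mu R/e$. ∎

## 5. APPLICATIONS

By the *optimal residual* we mean the least worst-case residual of a deterministic method that starts at 0 and uses at most $N$ evaluations of each of $J_\zeta^{F_1},J_\zeta^{F_2},B,B^*$. The worst case is taken over the stated class of operators in Hilbert spaces, with $\|B\|\le1$ and $\operatorname{dist}(0,\Omega)\le R$.

### 5.1. Split variational inclusions

**Corollary 5.1.** *For θ-sectorial operators with 0 < θ ≤ π/2, the optimal residual has exact order $RN^{-(1-\theta/\pi)}$. For maximal monotone, k-cyclically monotone operators with k ≥ 2, it has exact order $RN^{-(1-1/k)}$. The constants depend only on θ or k.*

*Proof.* For the upper bounds, use Theorem 3.8 with $f\equiv0$ and $L=2$, or (2.2) when θ = π/2. The lower bounds follow from Theorem 4.1. Lemma 2.2(i) and (ii) transfer both bounds to cyclic monotonicity. ∎

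In particular, no deterministic choice of inertia, conjugate gradient directions or step lengths improves the order in (2.2) on the whole class (1.1). This includes the four algorithms of [22].

### 5.2. Variational inclusions and inequalities

**Corollary 5.2.** *For one inclusion $0\in F(t)$ with $F$ θ-sectorial, 0 < θ < π/2, the optimal value of $\|t-J_\zeta^Ft\|$ has exact order $RN^{-2(1-\theta/\pi)}$. For maximal monotone, k-cyclically monotone $F$ with k ≥ 3, it has exact order $RN^{-2(1-1/k)}$.*

*Proof.* Take $B=0$, $F_2=0$ and $L=1$, so that $\Phi=I-J_\zeta^F$. Apply the second estimates of Theorems 3.8 and 4.1, together with Lemma 2.2. ∎

Thus 3-cyclic monotonicity alone improves the optimal general order $N^{-1}$ to $N^{-4/3}$.

For a concrete nonlinear class, let $G$ be a $C^1$ map that is $m$-strongly monotone and $M$-Lipschitz, with $0<m<M$. Let $T$ be any bounded linear operator, and let φ be proper, convex and lower semicontinuous. By Lemma 2.2, the operator $\partial\varphi+T^*GT$ is θ-sectorial with $\theta=\arccos(m/M)$. It need not be a subdifferential or strongly monotone. Taking φ to be the indicator of a closed convex set shows that Theorem 3.8 covers the corresponding variational inequalities and their split versions.

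## 6. CONCLUSION

For 0 < θ ≤ π/2, the optimal residual exponent of the θ-sectorial split variational inclusion problem is 1 − θ/π. Every angle below π/2 permits acceleration, together with strong convergence to the viscosity solution and without a boundedness assumption. Since the lower bound uses affine operators, nonlinearity costs only a constant factor.

These results count operator evaluations. Algorithm 2 stores the history of each sweep and uses θ, $c$ and a bound on $\|B\|$. We have not computed a numerical value of $K$ or tested the method numerically. Removing these inputs and reducing the memory are left open.

## REFERENCES

[1] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, Proc. Sympos. Pure Math. 18, Part 1 (1970) 1–9.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, AISTATS, 2020.

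[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] H. Brézis, F.E. Browder, Nonlinear integral equations and systems of Hammerstein type, Adv. Math. 18 (1975) 115–147.

[5] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012) 759–775.

[6] L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, Comm. Partial Differential Equations 32 (2007) 1245–1260.

[7] Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017) 113–149.

[8] H. Iiduka, Acceleration method for convex optimization over the fixed point set of a nonexpansive mapping, Math. Program. 149 (2015) 131–165.

[9] U. Jang, E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

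[10] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021) 57–87.

[11] M. Kwaśnicki, Harmonic extension technique for non-symmetric operators with completely monotone kernels, Calc. Var. Partial Differential Equations 61 (2022).

[12] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[13] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[14] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[15] C. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986) 704–719.

[16] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997) 819–830.

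[17] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011) 275–283.

[18] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[19] Yu. Nesterov, A method of solving a convex programming problem with convergence rate O(1/k²), Soviet Math. Dokl. 27 (1983) 372–376.

[20] O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser, 1993.

[21] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[22] K. Sitthithakerngkiet, A. Ahmad, B. Ali, V. Berinde, Accelerated contraction algorithms for split variational inclusion problems, Bangmod Int. J. Math. Comput. Sci., published online 23 August 2026.

[23] B. Tan, X. Qin, J.C. Yao, Strong convergence of self-adaptive inertial algorithms for solving split variational inclusion problems with applications, J. Sci. Comput. 87 (2021) 20.

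[24] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.

[25] Y. Zhang, X. Ma, An accelerated conjugate method for split variational inclusion problems with applications, AIMS Math. 10 (2025) 11465–11487.
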